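# How Far Can Open-World Feature Extrapolation Go? A Quadratic Horizon and Its Sample Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many new features a classifier can exploit when none of them has ever been observed with a label. Labeled data cover $d$ features, unlabeled data cover $D\ge d$ features, and the goal is to come within $\varepsilon$ of the Bayes classifier on all $D$. We study rank-$r$ latent models whose signal is spread across features. The feature embeddings are unknown, and the joint law of the latent vector and the label is arbitrary. When value probabilities are bounded below, we prove that the goal is attainable up to $D\asymp d^2/(r+\log(1/\varepsilon))$, and that no amount of data suffices beyond this horizon. Inside the horizon the sample complexity is
$$\exp\Theta\Big(\tfrac Dd\big(r+\log\tfrac1\varepsilon\big)+r\log\tfrac Dr\Big).$$
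The upper bound uses a signed kernel, built from unlabeled feature co-occurrences, that transfers labels to the expanded feature space. For arbitrarily sparse features, the same horizon holds up to a logarithmic factor.

## 1 Introduction

Tables gain columns faster than they gain labels. A deployed classifier may receive many attributes that were absent from its training set. Wu, Yang and Yan [1] call this the open-world feature extrapolation problem. Their model, FATE, infers embeddings of new features from a feature–data graph. In experiments it often approaches an oracle trained on all features.

The limits of this phenomenon have remained unclear. The generalization bound in [1] does not involve the number of new features, and it makes no comparison with the oracle. Such a comparison is difficult because new features are useful exactly when they reveal something about the label that the old ones do not. Yet everything known about the label was learned through the old ones. This leads to our question: *with labels on $d$ features, for how large a feature set can a learner still match the oracle, and how much data does it need?*

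For low-rank data the answer is quadratic in $d$. The intuition is as follows. An oracle with $D$ features locates an $r$-dimensional latent vector to within about $\sqrt{r/D}$. A single training instance gives only the coarser resolution $\sqrt{r/d}$. However, the training *population* reveals label-weighted latent moments up to degree about $d$, and these resolve distances of about $r/d$. The population and the oracle have equal resolution at $D\approx d^2/r$.

Three obstacles stand between this intuition and a theorem. The features are different from one another and each is observed once per instance. Their embeddings are unknown. Finally, the approximation must hold in total variation over exponentially many test inputs.

**Contributions.** 1) We locate the extrapolation horizon up to a constant factor, jointly in the rank and the accuracy. 2) We determine the sample complexity inside the horizon up to a constant in the exponent. 3) We show that the transition can separate accurate prediction from random guessing. 4) We extend the horizon, up to a logarithm, to sparse features of any cardinality.

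## 2 Methodology

An instance has $D$ categorical raw features. The $j$-th is a one-hot vector $x_j\in\mathbb R^{R_j}$, and the label is $y\in\{\pm1\}$. Both $d$ and $D$ count raw features here.

Let $\mathcal E=\prod_j\mathbb R^{R_j}$, with Euclidean norm $|\cdot|$. Let $\mathcal E_0$ consist of the vectors whose blocks each sum to zero. Let $\Delta_\alpha$ consist of those whose blocks are probability vectors with all entries at least $\alpha$. For $p\in\mathcal E$ put
$$P_p(x)=\prod_j\langle p_j,x_j\rangle .$$
When $p\in\Delta_0$, this is the product law with mean $p$. A subspace $H\subset\mathcal E_0$ is **$\alpha$-spread** if
$$\sum_j|h_j|\ge\alpha\sqrt D\,|h|\qquad\text{for all }h\in H .$$
This says that no latent direction is carried by only a few features.

**Data model.** A task belongs to $\mathcal P(D,r,\alpha)$ if it is generated as follows. There is an affine space $b+H$, where $H$ is $\alpha$-spread and $\dim H\le r$. A pair $(p,y)$ is drawn from an arbitrary law on $((b+H)\cap\Delta_\alpha)\times\{\pm1\}$. Given $(p,y)$, the instance $x$ has law $P_p$.

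The model allows latent classes, mixed memberships and continuous latent variables. It requires no smoothness of the label and no cluster structure. For example, suppose $p_j=b_j+V_ju$ with $\|V_j\|\le1$ and $D^{-1}\sum_jV_j^\top V_j\succeq\alpha^2I$. Then $H$ is $\alpha$-spread, because $\sum_j|V_ju|\ge\sum_j|V_ju|^2/|u|$.

**Learning problem.** The training features are a uniformly random set $J\subset[D]$ of size $d$. This follows the random feature split in the UCI experiments of [1]. By exchangeability, it also describes independently sampled features.

The learner receives $J$, $N$ copies of $(x_J,y)$, and $N$ unlabeled copies of $x$, all drawn independently. It knows $r,\alpha,\varepsilon$ and the cardinalities. It outputs a classifier $\hat g$ on all $D$ features. Write $R(g)=\Pr(g(x)\ne y)$ and $R^*=\min_gR(g)$. Define $N^*$ as the least $N$ for which some learner achieves
$$\mathbb E R(\hat g)\le R^*+\varepsilon \tag{1}$$
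on every task in $\mathcal P(D,r,\alpha)$. Set $N^*=\infty$ if there is no such $N$.

### 2.1 Proposed Model

**Embeddings from co-occurrence.** Counts of feature–instance–feature paths in the unlabeled feature–data graph estimate $\operatorname{Cov}(x)$. Off its diagonal blocks, this matrix equals $\operatorname{Cov}(p)$. We fill in those blocks by regression and keep the leading eigenvectors. This gives a parametrization $p_j(u)=b_j+V_ju$, in which $V_j$ is the embedding of feature $j$.

**Transfer kernel.** We construct a real kernel $K$ such that
$$\mathbb E_{x\sim P_{p(u)}}K(x_J,\cdot)\approx P_{p(u)}$$
for every admissible $u$. A Markov kernel would merely impute the missing features, which cannot add information. Our kernel takes negative values.

The construction has two steps. First we approximate $P_{p(u)}$ by a superposition $\int e^{i\langle\xi,u\rangle}\Phi_\xi\,d\xi$ of low-frequency waves. Then we find nearly unbiased estimators $\Psi_\xi(x_J)$ of these waves. We set
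$$K(x_J,x')=\operatorname{Re}\int\Psi_\xi(x_J)\,\Phi_\xi(x')\,d\xi. \tag{2}$$

### 2.2 Model Learning

Given $N_0$ labeled instances, the prediction at a test input $x'$ is
$$\hat g(x')=\operatorname{sign}\hat s(x'),\qquad \hat s(x')=\frac1{N_0}\sum_{i=1}^{N_0}y^{(i)}K\big(x^{(i)}_J,x'\big). \tag{3}$$
Training only stores the labeled instances. When new features arrive, the kernel is computed from unlabeled data, and no parameter is fitted to labels. Appendix B gives the full construction.

## 3 Generalization Analysis

Fix $0<\alpha\le\alpha_0$, where $\alpha_0\le1/4$ is an absolute constant specified in Appendix C. The positive constants $c,C$ depend only on $\alpha$. Throughout, $1\le r\le d\le D$, $0<\varepsilon\le1/20$, and
$$t=\frac Dd,\qquad L=r+\log\frac1\varepsilon,\qquad \Lambda=tL+r\log\frac Dr .$$

**Theorem 1 (Horizon and sample complexity).**

*(a) If $D\le c\,d^2/L$, then $e^{c\Lambda}\le N^*\le e^{C\Lambda}$.*

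*(b) If $D\ge Cd$, then $N^*\ge e^{ctL}$. If also $D\ge Cd^2/L$, then $N^*=\infty$.*

*The lower bounds hold for binary features, even if the learner knows $b+H$ and the law of $x$.*

The term $r\log(D/r)$ is necessary even when labels come with all features. The term $tL$ is the price of extrapolation. Suppose $\log N\ge Cr\log(d/r)$. Then, in the range $D\ge Cd$, the boundary between possible and impossible lies at
$$D\asymp\frac{d\,\min\{d,\log N\}}{r+\log(1/\varepsilon)} .$$
More instances extend the usable feature set logarithmically, until the quadratic horizon is reached.

The next result shows how much can be at stake.

**Theorem 2 (Accurate prediction versus guessing).** *If $D\ge Cd$, then $\mathcal P(D,r,\alpha)$ contains two tasks with the same law of $x$, opposite labels, and $R^*\le1/16$, on which every classifier depending on a fixed set of $d$ features has error at least $\frac12-e^{-crD/d}$. If also $D\ge Cd^2/r$, then for every $N$, every learner has expected error at least $1/2$ on one of them.*

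Inside the horizon, Theorem 1 gives error $1/16+\varepsilon$ on these tasks, although the training features alone are almost useless for prediction. Outside it, no learner beats guessing on both tasks. This applies to FATE and to any other architecture.

High-cardinality features have rare values, which violate the condition $p\in\Delta_\alpha$. Let $\mathcal P_0(D,r,\alpha)$ be the larger class in which we require only $p\in\Delta_0$.

**Theorem 3 (Sparse features).** *Fix any cardinalities. If*
$$D\le\frac{c\,d^2}{r\log D+\log(1/\varepsilon)},$$
*then for some finite $N$ a learner achieves (1) on every task in $\mathcal P_0(D,r,\alpha)$.*

Together with Theorem 1(b), this shows that sparsity moves the worst-case horizon by at most a logarithmic factor.

**Role of the assumptions.** Theorem 1(b) shows that the rank must be restricted. Spreadness cannot be dropped either. Let $y$ be uniform, let one binary feature agree with $y$ with probability $3/4$ or $1/4$, and let all other features be noise. Both tasks have rank one. They are indistinguishable unless $J$ contains that feature. Hence every learner has excess risk at least $(1-d/D)/4$ on one of them.

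## 4 Connection to Other Learning Paradigms

**Learning across feature sets.** Feature-evolvable learning [2] and the black-box transfer method of Kwon and Ham [3] use labels observed with the new features. Out-of-variable generalization [4] does not use such labels. It gives non-identifiability results, as well as identification under particular causal and functional assumptions. Latent class models have also long been used for data fusion [5]. To our knowledge, none of these lines of work determines how many unlabeled features can be exploited.

**Mixtures with repeated observations.** These are the closest mathematical predecessors. From $d$ tosses per coin, a distribution of coin biases can be learned to transport error $O(1/d)$ [6, 7]. When $d$ exceeds $\log N$, the rate $1/\sqrt{d\log N}$ appears [8]. For identical features, $r=1$ and constant $\varepsilon$, these rates already contain the scales $d^2$ and $d\log N$. Li et al. [6] also treat $r$-dimensional mixtures, with a number of repetitions polynomial in $r$ and the inverse accuracy. Our results need no repeated feature, learn the embeddings, control the joint law with the label in total variation, and are sharp in $r$ and $\varepsilon$ together.

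**Extrapolating the number of observations.** A logarithmic horizon is known for the number of unseen species [9]. Singh and Singh [10] show that binomial mixtures generically do not identify outcomes at a larger number of trials exactly. Theorem 1 describes when the corresponding ambiguity is small enough for prediction.

**Borrowed techniques.** Completing the diagonal blocks of a moment matrix is standard; see [11]. Lemma 3 combines averaged Taylor polynomials [12] with band-limited smoothing [13]. Lemma 4 uses a pilot estimate followed by unbiased Taylor terms, as in [14]. The algebraic fact behind that lemma, that products of distinct linear forms can span all low-degree polynomials, belongs to the theory of power ideals [15]. Here we need a version with controlled variance. Our lower bounds use moment matching [16]. Lemma 7 is a quantitative form of the classical $\bar\partial$ proof of the Bernstein–Walsh–Siciak theorem.

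## 5 Conclusion

In spread rank-$r$ models, labels on $d$ features support oracle-level prediction on order $d^2/r$ features, and in the worst case on no more. The sample cost is exponential in $rD/d$.

These are statistical results. We do not claim that our learner is computationally efficient or that FATE attains the horizon. We also leave open the logarithm in Theorem 3 and expansion through new values of existing features.

**Potential societal impacts.** Theorems 1 and 2 show that a sensitive attribute can be nearly unpredictable from a released table, yet become predictable once unlabeled tables with more columns are available.

## Appendix A. Preliminaries

In Appendices A, B and D we assume $D\le cd^2/L$, that is, $tL\le cd$. Constants $C$ may change from line to line. They do not depend on $c$, which is chosen last and sufficiently small. Since $r\log(D/r)\le rt+\sqrt{rd}$, we have
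$$\max\{L,\log D\}\le\Lambda\le3\sqrt c\,d,\qquad D/r\ge d/r\ge1/c. \tag{4}$$

Put $\beta=\alpha/2$ and $\gamma=\beta^4/512$. We write $\|\cdot\|_1$ for the sum of absolute values and $\|\cdot\|$ for the operator norm. We use $k!\ge(k/e)^k$ and the bound $(2\pi e/\rho)^{\rho/2}$ on the volume of the unit ball of $\mathbb R^\rho$. By Cauchy–Schwarz,
$$\sum_{k\ge0}\frac{a^{k/2}}{\sqrt{k!}}\le\sqrt2\,e^a\qquad(a\ge0). \tag{5}$$

Call a set $I\subset[D]$ of size $n$ **good for $H$** if:

- **(G1)** $|h_{I\setminus S}|^2\ge\gamma\frac nD|h|^2$ for all $h\in H$ and all $S$ with $|S|\le\gamma n$.
- **(G2)** $|h_I|^2\le8\frac nD|h|^2+58\Lambda$ for all $h\in H$ with $\max_j|h_j|\le2$.

**Lemma 1.** *Let $H$ be $\beta$-spread with $\dim H\le r$. A uniformly random set of size $n\ge d/3$ is good for $H$ with probability at least $1-2e^{-5\Lambda}$.*

*Proof.* Every subset of the ball of radius $2\sqrt D$ in $H$ contains a $\sqrt r$-net of size at most $(1+4\sqrt{D/r})^r\le e^\Lambda$. Also, exponential moments of sums sampled without replacement are at most those with replacement [17, Theorem 4].

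For (G1), normalize $|h|=\sqrt D$. By spreadness and Cauchy–Schwarz, at least $\beta^2D/4$ indices satisfy $|h_j|\ge\beta/2$. By Hoeffding's inequality, at least $\beta^2n/8$ of them lie in $I$, except with probability $e^{-\beta^4n/32}\le e^{-6\Lambda}$. Take a union bound over a net of this sphere.

A point of the sphere differs from its net point by more than $\beta/4$ in at most $16r/\beta^2\le\beta^2n/16$ blocks. After deleting $S$, at least $\beta^2n/32$ indices of $I$ therefore satisfy $|h_j|\ge\beta/4$. This gives (G1).

For (G2), the inequality $e^a\le1+2a$ on $[0,1]$ gives $\mathbb E e^{|h_I|^2/4}\le e^{n|h|^2/(2D)}$. Hence $|h_I|^2\le2n|h|^2/D+24\Lambda$, except with probability $e^{-6\Lambda}$. Take a union bound over a net of the vectors allowed in (G2). If $h'$ is the net point of $h$, then
$$|h_I|^2\le2|h'_I|^2+2r\le8\tfrac nD|h|^2+10r+48\Lambda.\qquad\square$$

**Lemma 2.** *Consider any number of features. Let $a>0$, $q\in\Delta_a$ and $\delta\in\mathcal E_0$. Let $T_k(q,\delta)$ be the part of $P_{q+\delta}$ that is homogeneous of degree $k$ in $\delta$. Then*
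$$\|T_k(q,\delta)\|_1\le\frac{(|\delta|^2/a)^{k/2}}{\sqrt{k!}}.$$
*If $q+\delta\in\Delta_a$ and $k\ge1$, the same bound holds for $\|P_{q+\delta}-\sum_{l<k}T_l(q,\delta)\|_1$.*

*Proof.* We have
$$\frac{T_k(q,\delta)(x)}{P_q(x)}=\sum_{|S|=k}\prod_{j\in S}\frac{\langle\delta_j,x_j\rangle}{\langle q_j,x_j\rangle}.$$
Under $P_q$, the ratios on the right are independent and centered, with variances at most $|\delta_j|^2/a$. The products are thus orthogonal, and the second moment of the sum is at most $(|\delta|^2/a)^k/k!$. Cauchy–Schwarz gives the first claim.

The Taylor remainder equals $k\int_0^1(1-\tau)^{k-1}T_k(q+\tau\delta,\delta)\,d\tau$. Since $\Delta_a$ is convex, the second claim follows. $\square$

## Appendix B. Analysis of the Upper Bound

We first construct the kernel, assuming a known subspace and good training features. We then obtain these conditions from the data.

### B.1 The transfer kernel under the goodness condition

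**Theorem 4.** *Let $H$ be $\beta$-spread with $\dim H\le r$, and let $A=(b+H)\cap\Delta_\beta$ be nonempty. Suppose $J$ contains disjoint sets $J_1,J_2$ of size $n=\lfloor d/2\rfloor$, both good for $H$. Then there is a real kernel $K$ with*
$$\sup_{p\in A}\big\|\mathbb E_pK(x_J,\cdot)-P_p\big\|_1\le\varepsilon^2,\qquad \sum_{x'}\sup_{p\in A}\big(\mathbb E_pK(x_J,x')^2\big)^{1/2}\le e^{C_1\Lambda},$$
*where $C_1$ depends only on $\alpha$.*

Let $\rho=\dim H$, and choose $b\in A$. If $\rho=0$, take $K=P_b$. Otherwise choose a linear map $V:\mathbb R^\rho\to H$ with $|Vu|=\sqrt D|u|$, and put
$$p(u)=b+Vu,\qquad U=\{u:p(u)\in A\}.$$
The set $U$ is compact and convex, contains $0$, and has diameter at most $\sqrt2$. Let $\Pi$ be the Euclidean projection onto $U$. Set
$$m=\lceil3L\rceil,\qquad\theta=e^{-2}\sqrt{\beta m/D},\qquad\Omega=16m/\theta\le C\sqrt{LD}.$$
Note that $\rho\le m\le4L\le D$.

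**Lemma 3.** *There are complex functions $\Phi_\xi$ of the test input, for $|\xi|\le\Omega$, such that*
$$\sup_{u\in U}\Big\|P_{p(u)}-\int_{|\xi|\le\Omega}e^{i\langle\xi,u\rangle}\Phi_\xi\,d\xi\Big\|_1\le2e^{-m},\qquad\int\|\Phi_\xi\|_1\,d\xi\le e^{C\Lambda}.$$

*Proof.* Let $w_0$ be the probability density on $\mathbb R^\rho$ proportional to $(\sin|v|/|v|)^{4m}$. Use polar coordinates and split the integrals at radius $1$. Since $\sin^41>1/2$,
$$\int|v|^mw_0(v)\,dv\le\frac{2}{(\sin1)^{4m}/\rho}\le4^m.$$
Let $w$ be the density of $\theta v/4$ when $v\sim w_0$. Then $\int|v|^kw\le\theta^k$ for all $k\le m$.

The entire function $\sin\sqrt{z\cdot z}/\sqrt{z\cdot z}$ on $\mathbb C^\rho$ is bounded by $e^{|\operatorname{Im}z|}$, because $|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$. By the Paley–Wiener theorem, the Fourier transform of $w$ is supported in $|\xi|\le\Omega$. This remains true after translating $w$ or multiplying it by a polynomial.

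Let $U^+=\{z\in\mathbb R^\rho:\operatorname{dist}(z,U)\le e\theta\}$, and define
$$Q_z(u)=\sum_{k<m}T_k\big(p(\Pi z),V(u-\Pi z)\big),\qquad F(u)=\int_{U^+}w(u-z)Q_z(u)\,dz.$$
For $u\in U$ we have $|u-\Pi z|\le|u-z|$. Lemma 2 then gives
$$\int_{U^+}w(u-z)\|P_{p(u)}-Q_z(u)\|_1\,dz\le\Big(\frac{eD\theta^2}{\beta m}\Big)^{m/2}\le e^{-m}.$$
By Markov's inequality, $w(u-\cdot)$ has mass at most $e^{-m}$ outside $U^+$. Hence $\|P_{p(u)}-F(u)\|_1\le2e^{-m}$ on $U$.

For $z\in U^+$ and arbitrary $u$, we have $|u-\Pi z|\le|u-z|+e\theta$. Lemma 2, Minkowski's inequality and (5) give
$$\int w(u-z)\|Q_z(u)\|_1\,du\le\sum_{k<m}\frac{\big((1+e)^2\theta^2D/\beta\big)^{k/2}}{\sqrt{k!}}\le\sqrt2\,e^m.$$
Thus $F$ is continuous and integrable, and $\hat F$ is supported in $|\xi|\le\Omega$. Take $\Phi_\xi=(2\pi)^{-\rho}\hat F(\xi)$ and apply Fourier inversion. Since $U^+$ lies in the ball of radius $2$,
$$\int\|\Phi_\xi\|_1\,d\xi\le\sqrt2\,e^m\Big(\frac{2e\Omega}{\rho}\Big)^\rho\le e^{Cm}\Big(\frac m\rho\Big)^{\rho/2}\Big(\frac D\rho\Big)^{\rho/2}\le e^{C\Lambda}.$$
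The last step uses $(m/\rho)^\rho\le e^m$ and $(D/\rho)^\rho\le(D/r)^r$. $\square$

**Lemma 4.** *Let $k_0=\lfloor\gamma n\rfloor$. For $|\xi|\le\Omega$ there is a statistic $\Psi_\xi(x_J)$, continuous in $\xi$, such that for all $u\in U$,*
$$\big|\mathbb E_{p(u)}\Psi_\xi-e^{i\langle\xi,u\rangle}\big|\le e^{-k_0},\qquad\mathbb E_{p(u)}|\Psi_\xi|^2\le e^{C\Lambda}.$$

*Proof.* Write $G_I=\sum_{j\in I}V_j^\top V_j$. By (G1), all eigenvalues of $G_{J_1\setminus S}$ and $G_{J_2\setminus S}$ are at least $\gamma n$ whenever $|S|\le k_0$.

*Pilot estimate.* Define
$$\tilde u=G_{J_1}^{-1}\sum_{j\in J_1}V_j^\top(x_j-b_j),\qquad\hat u=\Pi\tilde u,\qquad v=u-\hat u.$$
A variable $\langle a,x_j\rangle$ has range of length at most $\sqrt2|a|$. Hoeffding's lemma therefore gives $\mathbb Ee^{\langle\lambda,\tilde u-u\rangle}\le e^{|\lambda|^2/(4\gamma n)}$. Average this over $\lambda\sim\mathcal N(0,\gamma nI)$ and use $|v|\le|\tilde u-u|$. We obtain
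$$\mathbb Ee^{\gamma n|v|^2/2}\le2^{\rho/2}. \tag{6}$$

Now condition on $x_{J_1}$. The residuals $Z_j=x_j-p_j(\hat u)$, $j\in J_2$, are independent. They have means $\mu_j=V_jv$ and covariances at most the identity. The blocks of $Vv=p(u)-p(\hat u)$ have norm at most $2$, so (G2) gives
$$|\mu|^2:=\sum_{j\in J_2}|\mu_j|^2\le8n|v|^2+58\Lambda. \tag{7}$$

*Unbiased powers.* For $S\subset J_2$ with $|S|<k_0$, and $j\in J_2\setminus S$, put $a_j^S=V_jG_{J_2\setminus S}^{-1}\xi$. Then
$$\sum_{j\in J_2\setminus S}\langle a_j^S,\mu_j\rangle=\langle\xi,v\rangle,\qquad\sum_{j\in J_2\setminus S}|a_j^S|^2\le\kappa:=\frac{\Omega^2}{\gamma n}\le C\Lambda. \tag{8}$$
In other words, whichever features have been used, the remaining ones can express the same linear form. Set $M_0=1$ and, for $1\le k\le k_0$,
$$M_k=\sum_{\substack{j_1,\dots,j_k\in J_2\\\text{distinct}}}\ \prod_{l=1}^k\big\langle a_{j_l}^{\{j_1,\dots,j_{l-1}\}},Z_{j_l}\big\rangle. \tag{9}$$
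Use independence and sum over $j_k$ first, then $j_{k-1}$, and so on. By (8), the conditional mean of $M_k$ is $\langle\xi,v\rangle^k$.

*Second moments.* Write $M_k=\sum_{|S|=k}\langle c_S,\bigotimes_{j\in S}Z_j\rangle$. Each $c_S$ is a sum of $k!$ elementary tensors. Cauchy–Schwarz and the same order of summation give
$$\sum_S|c_S|^2\le k!\,\kappa^k.$$
Substitute $Z_j=\mu_j+(Z_j-\mu_j)$ and group terms by the set $T$ of centered factors. Different groups are orthogonal. If $|T|=k-l$, the second moment of its group is at most
$$\Big(\sum_{S\supset T}|c_S|\prod_{j\in S\setminus T}|\mu_j|\Big)^2\le\frac{|\mu|^{2l}}{l!}\sum_{S\supset T}|c_S|^2.$$
With $\tau=\gamma/16$, it follows that
$$\mathbb E[M_k^2\mid x_{J_1}]\le k!\,\kappa^k\sum_l\binom kl\frac{|\mu|^{2l}}{l!}\le k!\,\kappa^k(1+1/\tau)^ke^{\tau|\mu|^2}.$$

*The estimator.* Define
$$\Psi_\xi=e^{i\langle\xi,\hat u\rangle}\sum_{k<k_0}\frac{i^kM_k}{k!}.$$
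Minkowski's inequality and (5) give
$$\mathbb E[|\Psi_\xi|^2\mid x_{J_1}]\le2\exp\big(2\kappa(1+1/\tau)+\tau|\mu|^2\big).$$
By (6)–(8), the expectation of the right side is at most $e^{C\Lambda}$.

Finally, $|v|\le\sqrt2$. By Taylor's theorem, the conditional bias is at most $(\sqrt2e\Omega/k_0)^{k_0}$. This is at most $e^{-k_0}$, since $\Omega\le C\sqrt c\,d$ and $k_0\ge\gamma d/6$. $\square$

*Proof of Theorem 4.* Define $K$ by (2). By Lemmas 3 and 4 and by (4), its bias is at most
$$2e^{-m}+e^{C\Lambda-k_0}\le3e^{-m}\le\varepsilon^2.$$
For every $p\in A$, Minkowski's inequality gives
$$\big(\mathbb E_pK(x_J,x')^2\big)^{1/2}\le e^{C\Lambda}\int|\Phi_\xi(x')|\,d\xi.$$
Sum over $x'$ and apply Lemma 3. $\square$

### B.2 Learning the embeddings

The next lemma needs no lower bound on the nonzero eigenvalues of $\operatorname{Cov}(p)$.

**Lemma 5.** *Let $0<\eta\le\alpha/4$. From $CD^2/\eta^5$ unlabeled instances with empirical mean $\hat b$, one can compute a subspace $\hat H\subset\mathcal E_0$, without using $J$, with the following property. With probability at least $1-\eta-4e^{-5\Lambda}$, it is $\beta$-spread, has dimension at most $r$, and satisfies*
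$$\mathbb E\operatorname{dist}(p,\hat b+\hat H)^2\le3\eta D,$$
*where the expectation is over a fresh latent vector $p$.*

*Proof.* Let $b=\mathbb Ep$, $\Gamma=\operatorname{Cov}(p)$ and $\Sigma=\operatorname{Cov}(x)$. The range of $\Gamma$ lies in $H$, and $\Sigma_{jk}=\Gamma_{jk}$ for $j\ne k$. Let $\hat\Sigma$ be the empirical covariance. Since $|x|=\sqrt D$, Chebyshev's inequality shows that $CD^2/(\delta^2\eta)$ instances give
$$|\hat b-b|\le\delta,\qquad\|\hat\Sigma-\Sigma\|_F\le\delta$$
with probability at least $1-\eta$.

Draw two disjoint random sets $I_1,I_2$ of size $\lfloor D/2\rfloor$. By Lemma 1, both are good for $H$, except with probability $4e^{-5\Lambda}$. Fix $j$, and put $S=I_1\setminus\{j\}$ and $T=I_2\setminus\{j\}$. By (G1), there are matrices $W,W'$ of norm at most $\sqrt{3/\gamma}$ such that $h_j=Wh_S=W'h_T$ for all $h\in H$. Consequently,
$$\Gamma_{jT}=W\Gamma_{ST},\qquad\Gamma_{jj}=\Gamma_{jT}W'^\top,\qquad\Gamma_{Sj}=\Gamma_{ST}W'^\top.$$

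Choose $\hat W$ to minimize $\|\hat\Sigma_{jT}-\hat W\hat\Sigma_{ST}\|$ subject to $\|\hat W\|\le\sqrt{3/\gamma}$. Only off-diagonal blocks occur here, so comparison with $W$ gives $\|\Gamma_{jT}-\hat W\Gamma_{ST}\|\le C\delta$. Multiplying by $W'^\top$, and then replacing $\Gamma_{Sj}$ by its estimate, yields
$$\|\Gamma_{jj}-\hat W\hat\Sigma_{Sj}\|\le C\delta. \tag{10}$$
Replace each diagonal block of $\hat\Sigma$ by its estimate in (10), symmetrize, and project on both sides onto $\mathcal E_0$. For $\delta=\eta^2/C$, the resulting matrix satisfies $\|\hat\Gamma-\Gamma\|\le\eta^2$.

Let $\hat H$ be spanned by the eigenvectors of $\hat\Gamma$ with eigenvalue above $\eta$. Weyl's inequality gives $\dim\hat H\le r$. Each $h\in\hat H$ equals $\hat\Gamma v$ for some $v$ with $|v|\le|h|/\eta$. It therefore lies within $\eta|h|$ of $\Gamma v\in H$, and so
$$\sum_j|h_j|\ge\big(\alpha(1-\eta)-\eta\big)\sqrt D\,|h|\ge\beta\sqrt D\,|h|.$$
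The compression of $\Gamma$ to $\hat H^\perp$ has rank at most $r$ and norm at most $2\eta$. Hence the mean squared distance is at most $2\eta r+\delta^2\le3\eta D$. $\square$

### B.3 Proof of the upper bound in Theorem 1(a)

Set
$$N_0=\lceil e^{2C_1\Lambda}/\varepsilon^4\rceil,\qquad\eta=\big(\beta\varepsilon^2/(2DN_0)\big)^2.$$
By (4), both $N_0$ and $CD^2/\eta^5$ are at most $e^{C\Lambda}$. Apply Lemma 5 and condition on its conclusion. Let $\hat A=(\hat b+\hat H)\cap\Delta_\beta$.

If $p$ is within $\beta$ of $\hat b+\hat H$, its orthogonal projection $p'$ onto that space lies in $\hat A$. This event has positive probability because $3\eta D<\beta^2$, so $\hat A$ is nonempty. For all other $p$, let $p'$ be a fixed point of $\hat A$. Since $R_j\le1/\alpha$, in both cases
$$\operatorname{TV}(P_p,P_{p'})\le\frac{\sqrt D}{\beta}\operatorname{dist}(p,\hat b+\hat H).$$
The task generated by $(p',y)$ is therefore within total variation $2D\sqrt\eta/\beta=\varepsilon^2/N_0$ of the true task.

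Choose disjoint random subsets $J_1,J_2$ of $J$ of size $\lfloor d/2\rfloor$. Each is a uniform subset of $[D]$, independent of $\hat H$. Both are good for $\hat H$, except with probability $4e^{-5\Lambda}$. Use classifier (3) with the kernel that Theorem 4 gives for $\hat A$. If the hypotheses of that theorem fail, output any classifier.

Let $s(x')=\mathbb E[y\mathbf 1\{x=x'\}]$, and define $s'$ in the same way for the modified task. Then $\|s-s'\|_1\le2\varepsilon^2$. Since $R(g)=\frac12(1-\sum_{x'}g(x')s(x'))$, we have
$$R(\hat g)-R^*\le\min\{1,\|\hat s-s\|_1\}. \tag{11}$$
If the labeled sample came from the modified task, Theorem 4 would give
$$\mathbb E\|\hat s-s'\|_1\le\varepsilon^2+e^{C_1\Lambda}/\sqrt{N_0}\le2\varepsilon^2.$$
The true labeled sample is within total variation $\varepsilon^2$ of such a sample. Adding the failure probabilities, the expected excess risk is at most $5\varepsilon^2+\eta+8e^{-5\Lambda}\le\varepsilon$. $\square$

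## Appendix C. Analysis of the Lower Bounds

We use binary features. For $z\in[-\frac14,\frac14]^D$, let $B_z$ be the product law with blocks $p_j=(\frac12+z_j,\frac12-z_j)$. Encode the outcome as $\tilde x\in\{\pm\frac12\}^D$, so that $\mathbb E\tilde x=z$. A subspace on which $\|z\|_1\ge\alpha\sqrt D|z|$ gives an $\alpha$-spread $H$. For $1\le k\le d+1$, put
$$\lambda_k=\sqrt{k/(8e^3d)}\le1/4.$$

**Lemma 6.** *Let $Z$ be such a subspace, of dimension at most $r$. Let $\nu$ be a finitely supported signed measure on $Z\cap[-\lambda_k,\lambda_k]^D$ with $\|\nu\|_1=1$ that annihilates all polynomials of degree below $k$. Put $a=\|\int B_z\,d\nu\|_1$. Define two tasks by $z\sim|\nu|$ and $y=\pm\operatorname{sign}\nu(z)$. Let $\zeta=e^{-k}$ if $k\le d$, and $\zeta=0$ if $k=d+1$. Then:*

1. *Both tasks have Bayes risk $(1-a)/2$. Using any fixed $d$ features, the Bayes risk is at least $(1-\zeta)/2$.*
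2. *For every $J$, their laws of $(x_J,y)$ are within total variation $\zeta$.*
3. *If $a>4\varepsilon$, then $N^*\ge1/(2\zeta)$.*

*Proof.* The two joint laws are $\frac12\big(\int B_z\,d|\nu|\pm y\int B_z\,d\nu\big)$. Let $B_z^J$ be the marginal on $J$, and let $\zeta_J=\|\int B_z^J\,d\nu\|_1$. The Bayes risks are then $(1-a)/2$ and $(1-\zeta_J)/2$, and the distance in part 2 is $\zeta_J$.

Expand $B_z^J$ at $z=0$. The terms of degree below $k$ integrate to zero. Lemma 2 on $\Delta_{1/4}$ gives
$$\zeta_J\le(8ed\lambda_k^2/k)^{k/2}=e^{-k}.$$
Since $B_z^J$ has degree at most $d$, we have $\zeta_J=0$ when $k=d+1$.

For any classifier, the two excess risks are nonnegative and sum to $a$. The tasks have the same law of $x$. Thus any learner's two expected excess risks sum to at least $a(1-N\zeta)$. This proves part 3. $\square$

### C.1 Dependence on the rank, and proof of Theorem 2

We use two classical results.

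- **Kashin [18].** For an absolute $c_0>0$, every $\mathbb R^{2r}$ has an $r$-dimensional subspace on which $\|v\|_1\ge c_0\sqrt{2r}|v|$.
- **Vaaler [19].** Every $r$-dimensional central section of a centered unit cube has $r$-dimensional volume at least $1$.

Assume $D\ge2r$. Repeat each coordinate of Kashin's subspace $q=\lfloor D/(2r)\rfloor\ge D/(4r)$ times and pad with zeros. The resulting subspace $Z\subset\mathbb R^D$ satisfies $\|z\|_1\ge c_0\sqrt{D/2}\,|z|$. We take $\alpha_0=\min\{1/4,c_0/\sqrt2\}$.

For $\lambda\le1/4$, the set $Z\cap[-\lambda,\lambda]^D$ has volume at least $(2\lambda\sqrt q)^r$. Let $\mathcal C_\lambda$ be a maximal $4\sqrt r$-separated subset of it. Comparing volumes gives
$$|\mathcal C_\lambda|\ge\big(\lambda\sqrt{D/r}/17\big)^r. \tag{12}$$
Under $B_z$, the projection of $\tilde x$ onto $Z$ estimates $z$ with mean squared error at most $r/4$. By Markov's inequality, nearest-point decoding in $\mathcal C_\lambda$ fails with probability at most $1/16$. So every deterministic labeling of $\mathcal C_\lambda$ has Bayes risk at most $1/16$, under any prior.

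For $k\ge r$, the polynomials on $Z$ of degree below $k$ form a space of dimension at most $(2ek/r)^r$. By (12),
$$|\mathcal C_{\lambda_k}|\ge\Big(\frac1{17}\sqrt{\frac{kt}{8e^3r}}\Big)^r>\Big(\frac{2ek}r\Big)^r$$
whenever $k\le c_1tr$, where $c_1=10^{-7}$.

Suppose $t\ge1/c_1$, and take $k=\min\{\lfloor c_1tr\rfloor,d+1\}\ge r$. By the dimension count, some nonzero signed measure on $\mathcal C_{\lambda_k}$ annihilates these polynomials. After normalizing it, Lemma 6 applies with $a\ge7/8$ and $\zeta\le e^{-c_1tr/2}$.

If $c_1tr\ge2d$, then $\zeta=0$. In that case the two tasks generate identically distributed data, while the two errors of any classifier sum to $1$. This proves Theorem 2. It also shows that, for $t\ge1/c_1$,
$$\log N^*\ge c_1tr/2-1,\qquad N^*=\infty\ \text{ if }c_1tr\ge2d. \tag{13}$$

### C.2 Dependence on the accuracy

Take $z=(u,\dots,u)$ and $1\le k\le\min\{d+1,D/3\}$. Define $\phi\in(0,\pi/2)$ and points $u_0<\dots<u_k$ in $[0,\lambda_k]$ by
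$$\tan\phi=\frac{\tan(k\pi/D)}{2\lambda_k}\le\frac{k\pi}{D\lambda_k},\qquad u_l=\frac{\tan(l\pi/D)}{2\tan\phi}.$$
Consider
$$f(u)=\mathbb E\exp\Big(2i\phi\sum_j\tilde x_j\Big)=(\cos\phi+2iu\sin\phi)^D.$$
We have $f(u_l)=(-1)^l|f(u_l)|$, and
$$|f(u_l)|\ge\cos^D\phi\ge e^{-D\tan^2\phi/2}\ge e^{-800k/t}.$$

Give $u_l$ a weight proportional to $1/\prod_{l'\ne l}(u_l-u_{l'})$, normalized so that $\|\nu\|_1=1$. These divided-difference weights alternate in sign and annihilate polynomials of degree below $k$. Since $f$ is the expectation of a statistic of modulus one,
$$a\ge\Big|\int f\,d\nu\Big|\ge e^{-800k/t}.$$

Let $\ell=\log(1/\varepsilon)$ and $k=\min\{\lfloor t\ell/1600\rfloor,d+1\}$. Then $a\ge\sqrt\varepsilon>4\varepsilon$. The requirement $k\le D/3$ holds if $tL\le d$ or $t\ge6$. In either case Lemma 6 gives
$$\log N^*\ge t\ell/1600-2,\qquad N^*=\infty\ \text{ if }t\ell\ge3200d. \tag{14}$$
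When $k=0$, the first inequality is trivial.

### C.3 Proof of the lower bounds in Theorem 1

Part (b) follows from (13) and (14), because $\max\{tr,t\ell\}\ge tL/2$.

For part (a), let $z$ be uniform on $\mathcal C_{1/4}$, and label the points of this set independently and uniformly. Suppose $N\le|\mathcal C_{1/4}|/2$. With probability at least $1/2$, the latent point of a test instance does not occur in the labeled sample. Its label is then independent of everything the learner sees. The average excess risk is at least $1/4-1/16>\varepsilon$.

By (12) and $D/r\ge1/c$, this gives
$$\log N^*\ge\tfrac r4\log(D/r)\ge r\ge1. \tag{15}$$
The argument applies even if labeled instances show all features.

If $t<1/c_1$, (15) already gives $\log N^*\ge c_1tr$. Otherwise (13) applies. Combining these bounds with (14), and using (15) to absorb the additive constants, gives $\log N^*\ge c\Lambda$. $\square$

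## Appendix D. Analysis for Sparse Features

Lemma 2 is unavailable near the boundary of the simplex. We replace it with polynomial approximation, using two known results.

- **Baran [20].** The function $\operatorname{arccosh}\|q\|_1$ is plurisubharmonic on $\{q\in\mathbb C^R:\sum_aq_a=1\}$. It is the extremal function of the simplex.
- **Hörmander [21, Theorem 4.4.2].** Let $\varphi$ be plurisubharmonic on $\mathbb C^\rho$, and let $\omega$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$. Then some $\psi$ satisfies $\bar\partial\psi=\omega$ and $\int|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\omega|^2e^{-\varphi}$.

**Lemma 7.** *Let $b\in\Delta_0$, let $H\subset\mathcal E_0$ have dimension at most $r$, and let $n$ be an integer with $2\sqrt D\le n\le D$. For every $g$ with $|g|\le1$, there is a polynomial $Q$ of degree at most $n$ on $b+H$ such that*
$$|\mathbb E_pg(x)-Q(p)|\le D^{Cr}e^{-n^2/(8D)}\qquad\text{for all }p\in(b+H)\cap\Delta_0.$$

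*Proof.* We may assume $\rho=\dim H\ge1$. By John's ellipsoid theorem, there is a linear map $V:\mathbb R^\rho\to H$ with
$$|u|\le\max_j\|V_ju\|_1\le\sqrt\rho\,|u|.$$
For $z\in\mathbb C^\rho$, define
$$f(z)=\max_j\|b_j+V_jz\|_1,\qquad G=\operatorname{arccosh}f,\qquad F(z)=\sum_xg(x)P_{b+Vz}(x).$$
Then $F$ is a polynomial with $|F|\le f^D$, and $G$ is plurisubharmonic. The function $f$ is $\sqrt{2\rho}$-Lipschitz and equals $1$ on $U=\{u:b+Vu\in\Delta_0\}$. Also $f(z)\ge|z|/\sqrt2-1$, so $\{f\le2\}$ lies in the ball $\mathcal B$ of radius $5$.

Put $\sigma=n/(4D)\in[1/n,1/4]$. Let $\chi$ be the piecewise linear function of $f$ that equals $1$ where $G\le\sigma$ and $0$ where $G\ge2\sigma$. Then $|\nabla\chi|\le\sqrt{2\rho}/\sigma^2$. On the support of $\nabla\chi$,
$$|F|^2e^{-2nG}\le e^{4D\sigma^2-2n\sigma}=e^{-n^2/(4D)}.$$
Apply Hörmander's theorem with $\omega=\bar\partial(\chi F)$ and $\varphi=2nG$. The solution satisfies
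$$\int|\psi|^2e^{-2nG}(1+|z|^2)^{-2}\le C\rho\,\sigma^{-4}\operatorname{vol}(\mathcal B)\,e^{-n^2/(4D)}. \tag{16}$$

The function $Q=\chi F-\psi$ is entire. Since $e^G$ grows at most linearly, $\int|Q|^2(1+|z|^2)^{-n-2}$ is finite. Orthogonality of monomials on spheres then forces $Q$ to be a polynomial of degree at most $n$.

Fix $u\in U$. On the complex ball of radius $\delta=1/(3\sqrt\rho\,n^2)$ around $u$, we have $f\le\cosh(1/n)$. On that ball $\chi=1$, so $\psi=F-Q$ is holomorphic, and the weight in (16) is at least an absolute constant. The mean value inequality gives
$$|F(u)-Q(u)|^2\le C\rho\,\sigma^{-4}(5/\delta)^{2\rho}e^{-n^2/(4D)}\le D^{Cr}e^{-n^2/(4D)}.\qquad\square$$

*Proof of Theorem 3.* The hypothesis implies $D\le cd^2/L$, so Lemma 1 applies.

*Population laws.* Fix a task in $\mathcal P_0$ with subspace $H$, and a set $J$ that is good for $H$. Consider a second task in $\mathcal P_0$, generated by $(p',y')$, with the same laws of $x$ and of $(x_J,y)$.

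The two latent vectors have the same mean $b$. By Lemma 1, there are disjoint sets $I_1,I_2$ that are good for both subspaces. The derivation of (10) does not use a lower bound on probabilities. With $\delta=0$, it shows that the two latent covariances are equal. Hence $p$ and $p'$ both lie in $(b+H)\cap\Delta_0$ almost surely.

Let $n=\lfloor\gamma d\rfloor$, and use the coordinates of Appendix B.1 on $b+H$. Apply (9) with $J$ in place of $J_2$ and $\hat u=0$. This gives an unbiased estimator of $\langle\xi,u\rangle^k$ from $x_J$ for every $\xi$ and every $k\le n$. These powers span all polynomials of degree at most $n$. Thus $\mathbb E[yQ(p)]=\mathbb E[y'Q(p')]$ for every such polynomial $Q$.

Define $s,s'$ for the two tasks as in Appendix B.3. Lemma 7, with $g=\operatorname{sign}(s-s')$, and the hypothesis of the theorem give
$$\|s-s'\|_1\le2D^{Cr}e^{-n^2/(8D)}\le\varepsilon/2. \tag{17}$$

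*Finite samples.* For fixed cardinalities, $\mathcal P_0$ is a compact set of laws. Indeed, the $\alpha$-spread subspaces of each dimension form a compact set, and the laws of $(p,y)$ are weakly compact. The condition $\mathbb E\operatorname{dist}(p,\mathbb Ep+H)=0$ passes to limits.

Let the learner choose a task in $\mathcal P_0$ whose laws of $x$ and $(x_J,y)$ minimize the summed total variation distance to the empirical laws. It outputs a Bayes classifier of that task.

Suppose that for every $N$ some task $P_N$ violates (1). Pass to a subsequence converging to $P\in\mathcal P_0$, with subspace $H$. For each fixed $J$, the two fitted marginals converge in probability to those of $P$. By compactness, the fitted task approaches, in probability, the set of tasks having exactly those marginals. By (11), (17) and Lemma 1, the upper limit of the expected excess risk is at most
$$\varepsilon/2+\Pr(J\text{ is not good for }H)\le\varepsilon/2+2e^{-5\Lambda}<\varepsilon.$$
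This is a contradiction. $\square$
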